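# MINIMAX ESTIMATION OF THE JUMP SIZE DENSITY IN A MIXED COMPOUND POISSON PROCESS WITH RECORDED COUNTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We observe $n$ independent copies of the number of jumps and of the value at time $\Delta$ of a compound Poisson process whose intensity has an arbitrary law $\nu$. We prove that the minimax $\mathbb L^2$-risk for the jump density, over a Sobolev ball of order $\alpha$ on the real line, is of order $T^{-2\alpha/(2\alpha+1)}$, uniformly in $n$, $\Delta$ and $\nu$. Here $T$ is an explicit effective sample size, and the rate is attained adaptively. If $a_1$ is the expected number of observations with exactly one jump, then $a_1\le T\le a_1+2\log(en)$. When $T\to\infty$ and $a_1=o(T)$, we find the exact minimax constant, which differs from Pinsker's. When $a_1\to\infty$, we give a necessary and sufficient condition for the single jumps alone to attain the asymptotic minimax risk. For the distribution function in the supremum norm, an example shows that the other observations never improve the minimax rate.

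**Keywords.** Decompounding. Exact constant. Grouped data. Minimax lower bound. Mixed compound Poisson process.

**AMS Classification.** 62G07–62C20

## 1. INTRODUCTION

Decompounding is the recovery of the law of the terms of a random sum from observations of the sum. For Poisson counts, see Buchmann and Grübel (2003) and van Es *et al.* (2007). Belomestny *et al.* (2024) obtain minimax rates for certain fixed, known count laws. Less is known when the number of terms grows. With constant intensity and unrecorded counts, Duval and Kappus (2019) prove consistency for observation times up to a small multiple of $\log n$, and Duval (2014) proves impossibility for polynomially growing times.

We consider the following model. Let $\Lambda_1,\dots,\Lambda_n$ be *i.i.d.* with law $\nu$ on $(0,\infty)$. Given these, let $N_1,\dots,N_n$ be independent Poisson variables with means $\Lambda_j\Delta$. Let $(\xi_i^j)$ be an independent *i.i.d.* array with density $f$. The observations are
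$$(N_j,Y_j),\qquad Y_j=\sum_{i=1}^{N_j}\xi_i^j,\qquad j=1,\dots,n.$$

Comte, Duval, Genon-Catalot and Kappus (2014, Section 3) propose two estimators of $f$ for these data. The first uses the whole sample. Its risk bound requires moment conditions and a characteristic function without zeros. The second discards every observation with $N_j\ne1$. In their simulations, the second is competitive for exponential $\nu$ but loses when $\Lambda\ge5$. They give no lower bound, which leaves open how much any method can gain from the sums of two or more jumps.

We determine this gain. Put $a_k=n\mathbb P(N_1=k)$ and
$$\Psi(x)=\sum_{k\ge1}a_kx^k=n\,\mathbb E\big(e^{-(1-x)\Lambda\Delta}-e^{-\Lambda\Delta}\big),\qquad T=\min\{t\ge1:\Psi(1/t)\le1\}.\tag{1}$$
In Section 2 we show that, on Sobolev balls, the sample has the minimax rate of $T$ direct observations of $f$, with constants independent of $(n,\Delta,\nu)$. In this sense, all the sums of several jumps together are worth at most $2\log(en)$ direct observations. Section 3 gives exact constants in two regimes. It also constructs two laws at Kolmogorov distance at least $1/4$ whose convolution powers of every order $k\ge2$ are arbitrarily close in total variation. Section 4 derives a dichotomy for a fixed $\nu$ and $\Delta\ge1$. Either the single jumps attain the exact constant whenever consistency is possible, or consistency is sometimes possible with no single jump in the sample. Proofs are in Section 5, and two standard inequalities are recalled in the Appendix.

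The closest earlier results concern grouped data, where every sum has the same fixed number $k$ of terms. Meister (2007) and Duval and Kappus (2017) find there a squared error of order $n^{-1/k}$ per frequency. Here all values of $k$ compete, and the decisive ones may tend to infinity. We borrow several ideas. Perturbing a band-limited density outside its spectrum is classical (see Feller (1971), Section XV.2, and Belomestny *et al.* (2024), Section 4). Block thresholding goes back to Hall *et al.* (1998), among others. The constant of Pinsker (1980) was obtained for direct density estimation on the line by Golubev (1992); see also Dalelane (2005). Our proof of Theorem 3.2 extends the Bayesian argument used in that setting.

## 2. MINIMAX RATE OF ESTIMATION

**2.1. Notation.** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\mathbb L^2$ and $\mathbb L^1$ norms, $f^*(u)=\int e^{iux}f(x)dx$, and $f^{\star k}$ for a convolution power. Fix $\alpha,L>0$. Let $\mathcal S(\alpha,L)$ be the set of probability densities on $\mathbb R$ with
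$$\|f\|_\alpha^2:=\int|f^*(u)|^2(1+u^2)^\alpha du\le L.$$
No support or tail condition is imposed. The minimax risk is
$$R=R(n,\Delta,\nu)=\inf_{\hat f}\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\hat f-f\|^2,$$
where the estimators may depend on $\nu,\Delta,\alpha,L$. We set
$$\gamma=\frac{2\alpha}{2\alpha+1},\qquad U(v)=\Big(\frac{(2\alpha+1)L}{2v}\Big)^{1/(2\alpha+1)},\qquad K=\frac{U(1)}\pi.$$
Expectation given all the counts is denoted by $\mathbb E_N$. Estimators are defined by their Fourier transforms, and taking their real parts can only reduce the risk.

**2.2. The effective sample size.**

**Proposition 2.1.** *For all $n,\Delta,\nu$, we have $a_1\le T\le a_1+2\log(en)$.*

The order of the last term is sharp. If $\Lambda\Delta=\log n$ and $n\ge2$, then $a_1=\log n$ and $T=\log n/\log2$.

**2.3. Estimation of $f^*$.** Let $n_l=\#\{j:N_j=l\}$ and
$$\hat\varphi_l(u)=\frac1{n_l}\sum_{j:N_j=l}e^{iuY_j}.$$
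This estimates $f^*(u)^l$, and two consecutive powers determine a complex number. We therefore put $I_1=\{1\}$, $I_k=\{k,k+1\}$ for $k\ge2$, and $\hat T_k=\min_{l\in I_k}n_l^{1/l}$. If $\hat T_k>0$, then $\hat T_k\ge1$, and we choose measurably
$$\hat z_k(u)\in\arg\min_{|w|\le1}\ \max_{l\in I_k}|\hat\varphi_l(u)-w^l|^{1/l}.$$

**Proposition 2.2.** *For every density $f$ and every $u$, on $\{\hat T_k>0\}$,*
$$\mathbb E_N|\hat z_k(u)-f^*(u)|^2\le48/\hat T_k.$$

Let $\hat k$ be the smallest maximizer of $\hat T_k$, and write $\hat T=\hat T_{\hat k}$ and $\hat z=\hat z_{\hat k}$.

**2.4. Selection of frequencies and rate.** Consider the blocks $B_0=(-1,1)$ and $B_i=\{2^{i-1}\le|u|<2^i\}$, for those $i$ with $2^i\le\hat T$. Let $\hat f^*=\hat z$ on each such block $B$ with $\int_B|\hat z|^2>320|B|/\hat T$, and $\hat f^*=0$ elsewhere. If $\hat T=0$, let $\hat f=0$. This estimator uses none of $\nu,\Delta,\alpha,L$.

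**Theorem 2.1.** *There are $c,C>0$, depending only on $(\alpha,L)$, such that for all $n\ge1$, $\Delta>0$ and $\nu$,*
$$cT^{-\gamma}\le R\le\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\hat f-f\|^2\le CT^{-\gamma}.$$

Thus $R\to0$ if and only if $T\to\infty$. The single-jump rate $(1\vee a_1)^{-\gamma}$ is optimal if and only if $T=O(1\vee a_1)$.

## 3. EXACT CONSTANTS AND THE DISTRIBUTION FUNCTION

Limits are taken along an arbitrary sequence of triples $(n,\Delta,\nu)$, with $\alpha$ and $L$ fixed.

**3.1. When sums of several jumps improve the rate.** If $\hat k\ge2$, define
$$\tilde f^*(u)=\hat z(u)\,\mathbf 1\big\{|\hat z(u)|>(1+\hat k^{-1/2})\hat T^{-1/2}\big\}\,\mathbf 1\big\{|u|\le\hat k^{1/4}\hat T^{1/(2\alpha+1)}\big\}.$$
Otherwise let $\tilde f=0$. This estimator requires only the knowledge of $\alpha$.

**Theorem 3.1.** *If $T\to\infty$ and $a_1=o(T)$, then*
$$R\sim\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\tilde f-f\|^2\sim KT^{-\gamma}.$$

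The constant comes from a threshold effect. Values of $f^*$ with modulus slightly above $T^{-1/2}$ are recovered with error $o(T^{-1/2})$. Values slightly below this level can be hidden, so that even their signs cannot be guessed. By Proposition 2.1, $T=O(\log n)$ in this regime.

**3.2. When single jumps suffice.** Let $\check f$ be Pinsker's estimator computed from the single jumps:
$$\check f^*(u)=(1-|u/U|^\alpha)_+\,\hat\varphi_1(u),\qquad U=U\Big(\frac{\alpha}{(\alpha+1)n_1}\Big),$$
with $\check f=0$ if $n_1=0$.

**Theorem 3.2.** *Assume that $a_1\to\infty$. The maximal risk of $\check f$ on $\mathcal S(\alpha,L)$ is equivalent to*
$$K\Big(\frac\alpha{\alpha+1}\Big)^\gamma a_1^{-\gamma}.\tag{2}$$
*The minimax risk $R$ is equivalent to (2) if and only if*
$$\Psi(A/a_1)\to A\quad\text{for every }A>0.\tag{E}$$
*Condition (E) holds whenever $a_1/\log(en)\to\infty$.*

**Remark 1.** If $a_1\asymp T\to\infty$ and (E) fails, we obtain the order of $R$ but not its exact constant.

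**3.3. The distribution function.** The powers $f^{\star2}$ and $f^{\star3}$ determine $f$. In Kolmogorov distance, however, the inversion is unstable even if all the powers of order $k\ge2$ are used.

**Proposition 3.1.** *For every $\varepsilon>0$ there are densities $f_\theta$, $\theta\in[-1,1]$, with distribution functions $F_\theta$, such that*
$$|f_\theta-f_0|=|\theta|f_0,\qquad F_\theta(0)=\frac12-\frac\theta8,\qquad\sup_{k\ge2}\|f_\theta^{\star k}-f_0^{\star k}\|_1\le\varepsilon.$$

**Theorem 3.3.** *Let $F$ be the distribution function of $f$. For all $n,\Delta,\nu,\alpha,L$,*
$$\frac1{64\sqrt{1\vee a_1}}\le\inf_{\hat F}\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\sup_x|\hat F(x)-F(x)|\le\frac2{\sqrt{1\vee a_1}}.$$

The parameters $\alpha,L$ play no role here because the loss is invariant under dilations.

## 4. ILLUSTRATIONS OF THE RESULTS

**4.1. A fixed mixing law.**

**Proposition 4.1.** *Fix $\nu$. Put $\ell(s)=\mathbb E(\Lambda e^{-s\Lambda})$ and $D=\sup_{s\ge1}\ell(s/2)/\ell(s)$.*

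*(i) If $D<\infty$, then $T\le a_1+2D$ for all $n$ and all $\Delta\ge1$. Along every sequence with $\Delta\ge1$ and $R\to0$, the maximal risk of $\check f$ is equivalent to $R$.*

*(ii) If $D=\infty$, there is a sequence $(n,\Delta)$ with $\Delta\ge1$ along which $a_1\to0$ and $R\to0$.*

Gamma laws, including the exponential, belong to case (i). Laws with finite negative moments of all orders belong to case (ii), because $\ell$ then decays faster than any power. These include the lognormal and inverse Gaussian laws and all laws bounded away from zero.

**4.2. Constant intensity.** Suppose that $\Lambda\Delta=y\ge1$ is deterministic, and put $d=y-\log n$. Then
$$a_1=ye^{-d},\qquad T=1\vee\frac y{\log(1+e^d)},\qquad\Psi(A/a_1)=e^{-d}\big(\exp(Ae^d)-1\big).$$
As $n\to\infty$, the theorems give the following.

| Regime | Minimax risk |
|---|---|
| $d\to-\infty$ | $R\sim K\big(\tfrac{\alpha}{\alpha+1}\big)^\gamma(nye^{-y})^{-\gamma}$ |
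| $d$ bounded | $R\asymp(\log n)^{-\gamma}$ |
| $d\to+\infty$, $d=o(\log n)$ | $R\sim K(d/\log n)^\gamma$ |
| $\liminf d/\log n>0$ | $R\asymp1$ |

For instance, let $y=\log n+\sqrt{\log n}$. The smallest observed count tends to infinity in probability, and $F$ cannot be estimated uniformly consistently. Yet $R\sim K(\log n)^{-\alpha/(2\alpha+1)}$.

In Table 2 of Comte *et al.* (2014), where the single-jump estimator loses, $\Lambda\Delta$ has lower endpoint $5$ and $\log n$ lies between $5.3$ and $6.9$. This agrees qualitatively with the transition at $y=\log n$.

## 5. PROOFS

We use the identity
$$\frac1{2\pi}\Big(LU(v)^{-2\alpha}+\frac{4\alpha}{2\alpha+1}vU(v)\Big)=\frac{vU(v)}\pi=Kv^\gamma\tag{3}$$
and the following two lemmas.

**Lemma 5.1.** *Let $z,w\in\mathbb C$ and $r=|z|\vee|w|>0$. If $|z^l-w^l|\le\delta^l$ for all $l\in I_k$, then*
$$|z-w|\le2\delta\min\{1,(\delta/r)^{k-1}\}.$$

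*Proof.* The cases $k=1$ and $r\le\delta$ are immediate. Otherwise assume that $|z|=r>\delta$. The identity $z^k(z-w)=(z^{k+1}-w^{k+1})-w(z^k-w^k)$ gives $r^k|z-w|\le2r\delta^k$. $\square$

**Lemma 5.2.** *Let $c>0$ and $s\ge1$. Assume that $a_k\ge cs^k$ and, if $k\ge2$, that $a_{k-1}\le cs^{k-1}$. Then*
$$\mathbb P\big(\hat T_k<\min(1,c/3)^{1/k}s\big)\le12/(cs).$$

*Proof.* Since $k!\,a_k=n\mathbb E[(\Lambda\Delta)^ke^{-\Lambda\Delta}]$, the Cauchy–Schwarz inequality gives
$$a_k^2\le\tfrac32\,a_{k-1}a_{k+1},\qquad k\ge2.\tag{4}$$
Hence $a_l\ge\frac23cs^l$ for $l\in I_k$. The variable $n_l$ is binomial with mean $a_l$, so $\mathbb P(n_l<a_l/2)\le4/a_l\le6/(cs)$. A union bound over $I_k$ ends the proof. $\square$

**5.1. Proof of Proposition 2.1.** First, $a_1/T\le\Psi(1/T)\le1$. Next let $y_0=2\log(en)$ and $x\le1/y_0\le1/2$. For $y\le y_0$ we have $e^{xy}-1\le xy/(1-xy_0/2)$. For $y>y_0$ we have $e^{-y}(e^{xy}-1)\le xye^{-y/2}\le xy_0/(en)$. Therefore
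$$\Psi(x)\le\frac{a_1x}{1-xy_0/2}+\frac{xy_0}e.\tag{5}$$
At $x=1/(a_1+y_0)$, this is at most $(a_1+y_0/e)/(a_1+y_0/2)\le1$. $\square$

**5.2. Proof of Proposition 2.2.** Write $z=f^*(u)$ and
$$X_l=n_l|\hat\varphi_l(u)-z^l|^2,\qquad W=1+\sum_{l\in I_k}X_l,\qquad\delta=\hat T_k^{-1/2}(4W)^{1/(2k)}.$$
Then $\mathbb E_NX_l\le1$ and $\mathbb E_NW\le3$. The criterion defining $\hat z_k$ is at most $\hat T_k^{-1/2}W^{1/(2k)}$ at $w=z$, hence also at $w=\hat z_k$. By the triangle inequality, $|\hat z_k^l-z^l|\le\delta^l$ for $l\in I_k$. With $r=|z|\vee|\hat z_k|$, Lemma 5.1 gives
$$|\hat z_k-z|\le2\delta\min\{1,(\delta/r)^{k-1}\},\qquad|\hat z_k-z|^2\le16W/\hat T_k.\tag{6}$$
Taking expectations gives the result. $\square$

**5.3. A family of densities for the lower bounds.** Fix $\eta\in(0,1/4)$. Let $g_1$ be the uniform density on $[-(1+\eta)/2,(1+\eta)/2]$ convolved with the Fejér density $(1-\cos sx)/(\pi sx^2)$. For a large fixed $s$,
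$$g_1\le1,\qquad g_1\ge1-\eta\ \text{ on }[-1/2,1/2],\qquad g_1(x)\asymp(1+x^2)^{-1}.$$
Moreover, $g_1^*$ is Lipschitz with compact support. Put $g(x)=\frac\omega{2\pi}g_1(\frac{\omega x}{2\pi})$, with $\omega>0$ so small that $\|g\|_\alpha^2\le\eta L$.

We use two systems of functions $\psi_j=b\chi_j$, each with a constant $\kappa$.

- **System A.** Take $b=g$. At each level $l$ there are two functions $\chi_j$, namely $2\cos(l\omega x)$ and $2\sin(l\omega x)$. Put $\kappa=\alpha/(\alpha+1)$.
- **System B.** Take $b^*$ smooth, even and supported in $(-\omega/2,\omega/2)$, with $0\le b^*\le1$ and $\int(b^*)^2\ge(1-\eta)\omega$. At level $l$ there is one function, $2\cos(l\omega x)$. Put $\kappa=\rho^2$, where $\rho\in(0,1)$.

In both cases $|b|\le Cg$. Let $[-s_0,s_0]$ contain the supports of $g^*$ and $b^*$. For a large parameter $t$, put $U=(1-2\eta)^{1/(2\alpha+1)}U(\kappa/t)$, and use the integer levels $l$ with $2s_0<l\omega<U$. Then
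$$\|\psi_j\|^2=2\|b\|^2\le\frac\omega\pi,\qquad\Big\|\sum_jc_j\psi_j\Big\|^2\ge(1-\eta)^2\frac\omega\pi\sum_jc_j^2.\tag{7}$$
For System A, the second inequality follows by integrating only over $[-\pi/\omega,\pi/\omega]$. For System B, the $\psi_j$ are orthogonal.

The prior has independent coordinates $\theta_j$. In System B, $\theta_j=\pm\rho$ with equal probabilities. In System A, at level $l$,
$$\theta_j=\frac{\sigma(l\omega/U)}{\sqrt2}\,\zeta_j,\qquad\sigma^2(y)=\min(y^{-\alpha}-1,\,1/\eta).$$
Here the $\zeta_j$ have a common smooth, symmetric, compactly supported density with variance $1$ and Fisher information at most $1+2\eta$. A smoothly truncated and rescaled Gaussian is suitable. Let $M$ be a bound on all $|\theta_j|$, independent of $t$. Define
$$h_\theta=t^{-1/2}\sum_j\theta_j\psi_j,\qquad f_\theta=g+h_\theta,$$
and let $\Theta$ be the set of $\theta$ with $\max_j|\theta_j|\le M$, $|h_\theta|\le\eta g$ and $\|f_\theta\|_\alpha^2\le L$.

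Since $h_\theta^*$ vanishes on $[-s_0,s_0]$, we have $\int h_\theta=0$ and $g\star h_\theta=0$. Hence $f_\theta\in\mathcal S(\alpha,L)$ for $\theta\in\Theta$, and
$$f_\theta^{\star k}=g^{\star k}+h_\theta^{\star k}.\tag{8}$$
The supports of the $\psi_j^*$ have bounded overlap. Thus $|h_\theta^*|\le A_0t^{-1/2}$ and $|(h_\theta^*)'|\le Ct^{-1/2}$ a.e., with constants independent of $t$ and $U$. In System B we can take $A_0=M$.

**Lemma 5.3.** *For $\theta\in\Theta$, the Fisher information of the sample about $\theta_j$ is $\sum_{k\ge1}a_kJ_k$, where*
$$J_k\le Ck^8(A_0^2/t)^k$$
*and $C$ depends only on $g,b,\omega,\eta,M$. In System A, moreover, $J_1\le2/((1-\eta)t)$.*

*Proof.* Let $D_k=\partial_{\theta_j}f_\theta^{\star k}$. The law of the counts is free of $\theta$, and $\int D_k=0$. So the information has the stated form, with $J_k=\int D_k^2/f_\theta^{\star k}$.

By (8), $D_k^*=kt^{-1/2}\psi_j^*(h_\theta^*)^{k-1}$. This Lipschitz function is supported on a set of measure at most $4s_0$. Both it and its derivative are bounded by $Ck^2(A_0^2/t)^{k/2}$. Plancherel's formula gives
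$$\int(1+x^2)D_k(x)^2dx\le Ck^4(A_0^2/t)^k.$$
Next, $f_\theta(x)\asymp(1+x^2)^{-1}$ uniformly on $\Theta$. With probability at least $1/2$, $k-1$ independent draws from $f_\theta$ are all bounded by $Ck$ in modulus, and their sum $S$ then satisfies $|S|\le Ck^2$. Hence
$$f_\theta^{\star k}(x)=\mathbb Ef_\theta(x-S)\ge ck^{-4}(1+x^2)^{-1}.$$
This proves the first bound. The second follows from $f_\theta\ge(1-\eta)g$ and $\int g\chi_j^2=2$, which holds because $g^*(2l\omega)=0$. $\square$

**Lemma 5.4.** *Let $r_j$ be a lower bound for the Bayes quadratic risk of $\theta_j$, valid whenever the other coordinates are known and the whole segment $\theta_j\in[-M,M]$ lies in $\Theta$. Then, as $t\to\infty$,*
$$R\ge(1-o(1))(1-\eta)^2\frac\omega{\pi t}\sum_jr_j,$$
*where $o(1)$ does not depend on $(n,\Delta,\nu)$.*

*Proof.* We first show that, with prior probability tending to one, all the coordinate segments through $\theta$ lie in $\Theta$.

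The function $Q=t^{-1/2}\sum_j\theta_j\chi_j$ has period $2\pi/\omega$ and Lipschitz constant $O(U^2t^{-1/2})$. Hoeffding's inequality gives $\mathbb P(|Q(x)|>\epsilon)\le2\exp(-c\epsilon^2t/U)$, and $t/U\asymp t^\gamma$. A union bound over $\lceil U^2\rceil$ equally spaced points of a period shows that $\sup|Q|\to0$ in probability. The same then holds for $\sup|h_\theta|/g$.

Put $\sigma^2\equiv\rho^2$ in System B. In both systems $\int_0^1\sigma^2(y)y^{2\alpha}dy\le\kappa/(2\alpha+1)$. By (7),
$$\mathbb E\|h_\theta\|_\alpha^2\le\frac{2\omega}t\sum_l\sigma^2(l\omega/U)\big(1+(l\omega+s_0)^2\big)^\alpha\le(1-2\eta)L+o(1).$$
The quadratic form $\|h_\theta\|_\alpha^2$ has $O(U)$ rows, each with $O(1)$ nonzero entries of size $O(U^{2\alpha}/t)=O(1/U)$. The products $\theta_j\theta_{j'}$, $j\le j'$, are uncorrelated, so its variance is $O(1/U)$. Thus
$$\|f_\theta\|_\alpha^2=\|g\|_\alpha^2+\|h_\theta\|_\alpha^2\le(1-\eta)L+o_{\mathbb P}(1).$$
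Changing one coordinate changes this quantity by $O(1/U)$, and $\sup|h_\theta|/g$ by $O(t^{-1/2})$. This proves the claim.

Given any estimator $\bar f$, write the orthogonal projection of $\bar f-g$ on the span of the $\psi_j$ as $t^{-1/2}\sum_j\hat\theta_j\psi_j$. By (7), its maximal risk is at least
$$(1-\eta)^2\frac\omega{\pi t}\sum_j\mathbb E\big[\mathbf 1_\Theta(\theta)\,\mathbb E_\theta(\hat\theta_j-\theta_j)^2\big].$$
In the $j$-th term, restrict to the event that the $j$-th segment lies in $\Theta$. This event depends only on the other coordinates and has probability $1-o(1)$, uniformly in $j$. Conditioning on those coordinates gives the result. $\square$

In System B there are $(1+o(1))U/\omega$ coordinates. If the information in Lemma 5.3 is at most $I$, then Lemma 5.4, Lemma 6.1(ii) and (3) give
$$R\ge(1-o(1))(1-2\eta)^2\,(1-\rho\sqrt I)_+\,K(\rho^2/t)^\gamma.\tag{9}$$

**5.4. Proof of Theorem 2.1.**

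*Lower bound.* Use System B with $\eta=1/8$ and $M=1/2$. For $t\ge T$, the information is at most
$$C\sum_ka_kk^8(4t)^{-k}\le C\max_k k^84^{-k}=:I_0.$$
This constant does not depend on $\rho\le1/2$. Take $\rho=\frac12\min(1,I_0^{-1/2})$. By (9), there are $c$ and $t_0\ge1$, depending only on $(\alpha,L)$, such that $R\ge ct^{-\gamma}$ for all $t\ge T\vee t_0$. Choose $t=t_0T$.

*Upper bound.* Condition on the counts and assume that $\hat T\ge1$. For a block $B$, put
$$s_B^2=\int_B|f^*|^2,\qquad e_B^2=\int_B|\hat z-f^*|^2,\qquad v_B=80|B|/\hat T.$$
We claim that
$$\int_B|\hat f^*-f^*|^2\le10\min(s_B^2,v_B)+2(e_B^2-v_B)_+.\tag{10}$$
If $B$ is discarded, the loss is $s_B^2\le8v_B+2e_B^2$, which implies (10). If $B$ is kept, the loss is $e_B^2$, and (10) is clear when $s_B^2\ge v_B/4$. If $B$ is kept and $s_B^2<v_B/4$, then $e_B>\frac32\sqrt{v_B}$, so $e_B^2\le2(e_B^2-v_B)$.

Let $V_l=\int_BX_l(u)du$. By (6),
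$$(e_B^2-v_B)_+\le\frac{16}{\hat T}\sum_{l\in I_{\hat k}}(V_l-2|B|)_+.$$
Write $\varphi=(f^*)^l$. Then $V_l=n_l^{-1}\|\sum_iZ_i\|^2$, where the sum runs over the observations with count $l$, and $Z_i(u)=e^{iuY_i}-\varphi(u)$ are *i.i.d.* centered elements of $\mathbb L^2(B)$. They satisfy $\|Z_i\|^2\le4|B|$, $\mathbb E_N\|Z_i\|^2\le|B|$ and, for $i\ne i'$,
$$\mathbb E_N|\langle Z_i,Z_{i'}\rangle|^2=\iint_{B^2}|\varphi(u-v)-\varphi(u)\overline{\varphi(v)}|^2du\,dv\le4L|B|.$$
Expanding the square and using $|B|\le2\hat T\le2n_l$, we get
$$\operatorname{Var}_NV_l\le4|B|^2/n_l+8L|B|\le8(1+L)|B|.$$
Since $\mathbb E_NV_l\le|B|$ and $(x-c)_+\le x^2/(4c)$, it follows that $\mathbb E_N(V_l-2|B|)_+\le2(1+L)$.

The last terms in (10) therefore contribute $O((1+\log\hat T)/\hat T)$ in total. In the first terms, use $v_B$ for the blocks contained in $\{|u|<\hat T^{1/(2\alpha+1)}\}$ and $s_B^2$ for the others. Their sum is $O(\hat T^{-\gamma})$. The frequencies outside all blocks contribute at most $L(\hat T/2)^{-2\alpha}$. Including the case $\hat T=0$, we obtain
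$$\mathbb E_N\|\hat f-f\|^2\le C(1\vee\hat T)^{-\gamma}.$$

This suffices if $T<2$. Otherwise $\sum_ka_kT^{-k}=1=\sum_k2^{-k}$, so there is a smallest $k$ with $a_k\ge(T/2)^k$. Lemma 5.2 gives $\mathbb P(\hat T<T/6)\le24/T$, and the upper bound follows. $\square$

**5.5. Proof of Theorem 3.1.** Put $w_k=a_kT^{-k}$. Eventually $\sum_kw_k=1$, and $w_1\to0$ by assumption. By (4), $w_k^2\le\frac32w_{k-1}$ for $k\ge2$. Hence
$$w_k\to0\quad\text{for every fixed }k.\tag{11}$$

*Lower bound.* Use System B with $t=T$ and $M=\rho<1$. The information is at most $C\sum_kw_kk^8\rho^{2k}$, which tends to zero by (11) and dominated convergence. Apply (9), then let $\rho\to1$ and $\eta\to0$.

*Upper bound.* Condition on the counts, with $k=\hat k\ge2$. Put $\epsilon=\hat T^{-1/2}$, $\tau=(1+k^{-1/2})\epsilon$ and $\tilde z=\hat z\mathbf 1\{|\hat z|>\tau\}$. We use the notation of Section 5.2.

Suppose first that $4W\le k$. If $r\le\tau$, then $|\tilde z-z|=|z|\le\tau$. If $r>\tau$, then (6) gives
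$$|\hat z-z|\le2\sqrt k\,(1+k^{-1/2})^{1-k}\epsilon\le C\epsilon/\sqrt k.$$
In both cases $|\tilde z-z|\le\min(|z|,\tau)+C\epsilon/\sqrt k$. If instead $4W>k$, then
$$|\tilde z-z|^2\le(\tau+2\delta)^2\le16\epsilon^2(4W)^{1/2}\le64\epsilon^2W/\sqrt k.$$
Consequently,
$$\mathbb E_N|\tilde z-z|^2\le\min(|z|^2,\tau^2)+C\epsilon^2/\sqrt k.$$
With $U=U(\tau^2)$, we have
$$\min(|f^*(u)|^2,\tau^2)\le|u/U|^{2\alpha}|f^*(u)|^2+\tau^2(1-|u/U|^{2\alpha})_+.$$
Integrating, using (3), and adding the bias beyond the cut off gives
$$\mathbb E_N\|\tilde f-f\|^2\le\big(K+C\hat k^{-1/4}+C\hat k^{-\alpha/2}\big)\hat T^{-\gamma}.\tag{12}$$
In particular, the conditional risk of $\tilde f$ is always bounded by a constant.

Fix $\rho\in(0,1)$ and an integer $k_0\ge2$. Since $\sum_k(1-\rho)\rho^k<1$, there is a smallest $k$ with $w_k\ge(1-\rho)\rho^k$. It tends to infinity by (11). Lemma 5.2, with $c=1-\rho$ and $s=\rho T$, shows that $\hat T\ge\rho^2T$ with probability $1-O(1/T)$.

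For fixed $l<k_0$ we have $a_l=o(T^l)$, so Chebyshev's inequality gives $\mathbb P(n_l\ge(\rho^2T)^l)=o(1/T)$. Thus also $\hat k\ge k_0$ with probability $1-O(1/T)$. Since $1/T=o(T^{-\gamma})$, the result follows from (12) on letting $k_0\to\infty$ and $\rho\to1$. $\square$

**5.6. Proof of Theorem 3.2.** Let $\kappa=\alpha/(\alpha+1)$.

*Risk of $\check f$.* If $n_1\ge1$, then
$$\mathbb E_N|\check f^*(u)-f^*(u)|^2\le|u/U|^{2\alpha}|f^*(u)|^2+\frac{(1-|u/U|^\alpha)_+^2}{n_1}.\tag{13}$$
By (3), the conditional risk is at most $K(\kappa/n_1)^\gamma$. For each $\epsilon>0$, $\mathbb P(|n_1/a_1-1|>\epsilon)=O(1/a_1)$. Hence the maximal risk is at most $1+o(1)$ times (2).

*Lower bound under (E).* Use System A with $t=a_1$. Condition (E) says that $\sum_{k\ge2}a_k(A/a_1)^k\to0$ for every $A$. By Lemma 5.3, the information is then eventually at most $2(1+2\eta)$. Lemma 6.1(i) allows us to take, with $y=l\omega/U$,
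$$r_j=\frac1{2(1+2\eta)}\,\frac{\sigma^2(y)}{1+\sigma^2(y)}\ge\frac{1-y^\alpha}{2(1+2\eta)(1+\eta)}.$$
There are two coordinates per level, and $\int_0^1(1-y^\alpha)dy=\kappa$. Lemma 5.4 gives
$$R\ge(1-O(\eta)-o(1))\frac{\kappa U}{\pi a_1}.$$
By (3), letting $\eta\to0$ yields the lower bound (2).

For estimators that ignore the totals with $N_j\ge2$, the terms $k\ge2$ disappear from the information. The same lower bound then holds without (E), which completes the proof of the first assertion.

*Necessity of (E).* If (E) fails, pass to a subsequence along which $\sum_{k\ge2}a_k(A/a_1)^k\ge c_0>0$ for some $A$. Choose $\rho\in(0,1)$ with $\sum_{k\ge2}\rho^{k-1}A^k<c_0$. There is then a smallest $k\ge2$ with $a_k\ge\rho^{k-1}a_1^k$. Lemma 5.2 applies with $c=1/\rho$ and $s=\rho a_1$. With probability $1-O(1/a_1)$, we therefore have $\hat T_k\ge\rho a_1/3$ and $n_1\in[a_1/2,2a_1]$.

On this event, Proposition 2.2 gives $\mathbb E_N|\hat z_k-f^*|^2\le C_1/n_1$ for a constant $C_1$. Given the counts, $\hat\varphi_1$ is unbiased and independent of $\hat z_k$. Hence
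$$\mathbb E_N\Big|\frac{C_1\hat\varphi_1+\hat z_k}{1+C_1}-f^*\Big|^2\le\frac{C_1}{(1+C_1)n_1}.$$
Choose $y_1\in(0,1)$ with $(1-y_1^\alpha)^2>C_1/(1+C_1)$. On the event above, replace $\check f^*$ by this combination for $|u|\le y_1U$. The integral of the bound (13) decreases by at least a fixed multiple of $U/n_1\asymp n_1^{-\gamma}$. Thus $\limsup Ra_1^\gamma<K\kappa^\gamma$ along the subsequence.

Finally, if $a_1/\log(en)\to\infty$, then (5) with $x=A/a_1$ gives (E). $\square$

**5.7. Proof of Proposition 3.1.** Let $q_i$, $i\in\mathbb Z$, be the Fourier coefficients of the $2\pi$-periodic function equal to $(1-2|u|/\pi)_+$ on $[-\pi,\pi]$:
$$q_0=\frac14,\qquad q_i=\frac{2(1-\cos(\pi i/2))}{\pi^2i^2}\quad(i\ne0).$$
They are nonnegative and sum to one. Put $P_\pm=\sum_i(\pm1)^iq_i\delta_i$. Since $P_-^*(u)=P_+^*(u+\pi)$, the product $P_+^*P_-^*$ vanishes, so $P_+\star P_-=0$.

For $m\ge4/\varepsilon$, consider the truncated Hilbert kernel
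$$H(x)=\frac1{2mx}\mathbf 1\{e^{-m}/2<|x|<1/2\},\qquad\|H\|_1=1,$$
and set $f_\theta=P_+\star|H|+\theta P_-\star H$. For $|x|<1/2$,
$$f_\theta(i+x)=q_i|H(x)|\big(1+\theta(-1)^i\operatorname{sign}x\big).$$
Thus $f_\theta$ is a density and the first two assertions hold. Moreover, $f_\theta^{\star k}-f_0^{\star k}=\theta^k(P_-\star H)^{\star k}$, whose $\mathbb L^1$ norm is at most $\|H\star H\|_1$ for $k\ge2$.

Put $H_y=H\mathbf 1\{|\cdot|>y\}$. Split the convolution according to which summand has the smaller modulus. As $H$ is odd, for $x\neq0$,
$$H\star H(x)=2\int_0^\infty H(y)\big[H_y(x-y)-H_y(x+y)\big]dy.$$
The function $H_y$ has total variation at most $2/(my)$, so the bracket has $\mathbb L^1$ norm at most $4/m$. Hence $\|H\star H\|_1\le4/m\le\varepsilon$. $\square$

**5.8. Proof of Theorem 3.3.** For the upper bound, use the empirical distribution function of the single jumps, and any fixed distribution function if $n_1=0$. By Lemma 6.2, the conditional risk is at most $2(1+n_1)^{-1/2}$. Conclude with Jensen's inequality and the binomial bound $\mathbb E(1+n_1)^{-1}\le1/(1\vee a_1)$.

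For the lower bound, take $f_0$ and $f_\theta$ from Proposition 3.1, with $\theta=(1\vee a_1)^{-1/2}$. Let $\mathbb P_0,\mathbb P_\theta$ be the laws of the sample. Let $\mathbb Q$ be the law under which single jumps have density $f_\theta$, while totals of $k\ge2$ jumps have density $f_0^{\star k}$. Then
$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\le\frac{n\varepsilon}2,\qquad\mathrm{KL}(\mathbb Q,\mathbb P_0)\le a_1\int_{f_0>0}\frac{(f_\theta-f_0)^2}{f_0}=a_1\theta^2\le1.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le2^{-1/2}+n\varepsilon/2$. Under one of these two laws, any estimator of $F(0)$ has mean absolute error at least
$$\tfrac12|F_\theta(0)-F_0(0)|\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\big).$$
For small $\varepsilon$, this is strictly larger than $\theta/64$.

It remains to place the two densities in $\mathcal S(\alpha,L)$. Convolve both with a centered Gaussian density of small variance. This moves them by an arbitrarily small amount $\epsilon'$ in $\mathbb L^1$. It moves the laws of the sample by at most $n\mathbb E\min(1,N_1\epsilon')$ in total variation, so the strict inequality persists. Finally, dilate both by a large factor $s$. This multiplies $\|\cdot\|_\alpha^2$ by at most $1/s$, and changes neither $F(0)$ nor the total variation distance. $\square$

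**5.9. Proof of Proposition 4.1.** By (1), $\Psi'(x)=a_1\ell((1-x)\Delta)/\ell(\Delta)$ for $x<1$.

(i) The function $\Psi'$ is convex and $\Psi'(1/2)\le Da_1$. Hence $\Psi(x)\le a_1x(1+Dx)$ for $x\le1/2$. This gives $T\le a_1+2D$, and it gives (E) whenever $a_1\to\infty$. If $R\to0$, then $T\to\infty$ by Theorem 2.1. So $a_1\to\infty$ and Theorem 3.2 applies.

(ii) Fix an integer $j\ge3$. The ratio $\ell((1-1/j)s)/\ell(s)$ is unbounded as $s\to\infty$, since otherwise finitely many iterations would give $D<\infty$. Also $p_1:=\mathbb P(N_1=1)\to0$ as $\Delta\to\infty$. Choose $\Delta\ge1$ such that $p_1\le1/j$ and the ratio at $s=\Delta$ exceeds $j^2$. Take $n=\lceil1/(jp_1)\rceil$. Then $1/j\le a_1\le2/j$ and
$$\Psi(2/j)\ge\Psi'(1/j)/j>1,$$
so $T>j/2$. Let $j\to\infty$ and apply Theorem 2.1. $\square$

## 6. APPENDIX

**Lemma 6.1.** *Let $(p_\theta)_{|\theta|\le M}$ be positive densities, continuously differentiable in $\theta$, with centered scores and Fisher information at most $I$.*

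*(i) (van Trees inequality; Gill and Levit (1995).) If the prior has a smooth density supported in $[-M,M]$, with Fisher information $J$, then the Bayes quadratic risk is at least $1/(I+J)$.*

*(ii) If the prior is uniform on $\{-\rho,\rho\}$, with $\rho\le M$, then it is at least $\rho^2(1-\rho\sqrt I)$.*

For (ii), the Bayes risk is at least $\rho^2\int\min(p_\rho,p_{-\rho})$, and
$$\tfrac12\int|p_\rho-p_{-\rho}|\le\tfrac12\int_{-\rho}^\rho\!\int|\partial_\theta p_\theta|\,d\theta\le\rho\sqrt I.$$
The lemma applies in Section 5.3 because the likelihood is a positive polynomial in $\theta_j$ on each segment contained in $\Theta$.

**Lemma 6.2** (Massart (1990)). *The empirical distribution function $F_m$ of $m$ i.i.d. variables with distribution function $F$ satisfies, for all $x>0$,*
$$\mathbb P(\sup|F_m-F|>x)\le2e^{-2mx^2}.$$
*In particular, $\mathbb E\sup|F_m-F|\le\sqrt{\pi/(2m)}$.*
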